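# The Sharp Target Tracking Constant for Jointly Connected Agents on a Switching Cellular Sheaf

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fallin et al. bound the target tracking error on a switching cellular sheaf by a regulation residual plus a term with the constant $\Gamma_\infty=(2-\sqrt\vartheta)/(1-\sqrt\vartheta)$. Here $\vartheta$ is the contraction factor of sheaf diffusion over one switching window. For $N\ge2$ jointly connected agents, we remove the residual and lower the constant to any number above
$$\Gamma_N=\frac{2-\sqrt\vartheta}{1-\sqrt\vartheta}-\vartheta^{\frac{N-1}{2}}\Big(\frac1{1-\sqrt\vartheta}-\frac1{\sqrt{1-\vartheta}}\Big)\le N+\frac1{\sqrt{1-\vartheta}}.$$
The agents must know the windows and relay finitely many real numbers exactly over active links. The result is global and needs no dwell time. For every $N\ge2$ and $\vartheta\in(0,1)$, an example with an $N$-dimensional target shows that no deterministic causal distributed controller guarantees a constant below $\Gamma_N$. Without joint connectivity, the same bound holds for each agent, and the constant $2\Gamma_N$ holds for the network.

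## I. Introduction

Cellular sheaves describe multi-agent systems (MASs) whose agents have different state spaces and compare them through linear maps [1]. Hanks et al. [2] treat target tracking on a fixed sheaf. Fallin et al. [3] allow the topology to switch. Using the input-to-state stability estimate of [4], they prove in [3, Theorem 1] that
$$\limsup_{t\to\infty}\|e(t)\|\le \frac{2-\sqrt\vartheta}{1-\sqrt\vartheta}\,\|H\|B_\sigma v+\sqrt{\upsilon/\lambda}.\tag{1}$$
Here $H$ extends the target state to the agents, $B_\sigma$ bounds the window length, $v$ bounds the target speed, and the last term is a positive regulation residual. The result is semi-global and assumes a dwell time. To our knowledge, it is the best published bound for this problem.

The constant in (1) grows like $2/(1-\vartheta)$ as $\vartheta\to1$. On a sheaf, $\vartheta$ can be close to one even with two agents and an arbitrarily high observer gain, because the constraints active at different times can be nearly parallel. We ask how much of this error is unavoidable.

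Related questions have been studied in other models. Chitour et al. [5] estimate worst-case decay rates and $L_2$ gains of degenerate gradient flows. Mitra et al. [6] use the age of information to observe a known linear system over a time-varying graph. Square-root dependence on a condition number appears in centralized online optimization [7]. Over arbitrary time-varying networks such acceleration is impossible [8], although it returns under restrictions on the switching [9], [10]. These works do not determine the optimal constant in (1). Our contributions are as follows.

- *An improved tracking bound.* We add a delayed least-squares correction to the observer of [3]. With known windows, it attains $\Gamma_N+\varepsilon$ for jointly connected agents and $2\Gamma_N$ in general (Theorem 1). Corollary 1 treats unknown windows. For fixed $N$, all these constants have order $(1-\vartheta)^{-1/2}$. The cost is a common clock, agent labels, and memory and messages that grow with the network.
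- *A matching lower bound.* Over the class of systems covered by (1), no deterministic causal distributed controller guarantees a constant below $\Gamma_N$, even for jointly connected agents who know the whole switching signal (Theorem 2). The constant in (1) is the limit of $\Gamma_N$ as $N\to\infty$.

Several tools are borrowed. Reconstructing a state from a transition matrix and an observability Gramian is classical; see [11] for a related observer design. Counting the agents reached by a message is standard in dynamic networks [12]. The regulator is a funnel controller [13] with a vanishing radius, as in [14]. The lower bound uses the indistinguishability argument of optimal recovery [15] and, like [8], lets information advance by one agent per round.

## II. Notation and Preliminaries

The agents are $V_q\triangleq\{1,\dots,N\}$ with $N\ge2$, the target is $\tau$, and $G$ is an undirected graph on $V_q\cup\{\tau\}$. A cellular sheaf $\mathcal F$ on $G$ consists of a Euclidean space $\mathcal F(i)=\mathbb R^{n_i}$ for each node, a Euclidean space for each edge, and a linear restriction map $\mathcal F_{i\trianglelefteq ij}$ from each node space to each incident edge space.

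After orienting the edges, the coboundary has components $\mathcal F_{i\trianglelefteq ij}x_i-\mathcal F_{j\trianglelefteq ij}x_j$. We split it into agent and target columns as $[\delta_q,\delta_\tau]$. Norms are Euclidean or spectral, and $D\triangleq\sum_{i\in V_q}n_i$. A subscript $i$ selects the block, or block row, of agent $i$.

## III. Problem Formulation

### A. Extension of Target States

**Assumption 1.** The map $\delta_q$ is injective and $\operatorname{Im}\delta_\tau\subseteq\operatorname{Im}\delta_q$.

This combines [3, Assumptions 6 and 7]. Put $H\triangleq-(\delta_q^\top\delta_q)^{-1}\delta_q^\top\delta_\tau$, so that $\delta_qH+\delta_\tau=0$. The agents are to track $x^*\triangleq Hx_\tau$.

### B. Switching Cellular Sheaves

A right-continuous switching signal $\sigma$, with finitely many switches in bounded time, selects the active edges. Let $\Psi_{\sigma(t)}$ be the orthogonal projection onto their edge spaces, and let $L(t)\triangleq\delta_q^\top\Psi_{\sigma(t)}\delta_q$. Fix a gain $k_1>0$, and let $\Phi(t,s)$ be the transition matrix of $\dot z=-k_1L(t)z$.

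**Assumption 2.** There are instants $0=t_0<t_1<\cdots$ and constants $B_\sigma>0$ and $\vartheta\in(0,1)$ such that $t_{k+1}-t_k\le B_\sigma$ and $\Phi_k\triangleq\Phi(t_{k+1},t_k)$ satisfies $\|\Phi_k\|^2\le\vartheta$ for all $k$.

We call $[t_k,t_{k+1})$ *window* $k$. In [3], $\sigma$ has a dwell time and is *jointly extensible*, meaning that the rows of $\delta_q$ for the edges used in each window form an injective map. By [3, Lemma 5], these hypotheses imply Assumption 2 with the $\vartheta$ that appears in (1).

Let $G_{q,k}$ be the graph on $V_q$ formed by the agent-agent edges active at some time in window $k$. The agents are *jointly connected* if every $G_{q,k}$ is connected. For $s\le t$, write $(j,s)\to(i,t)$ if $i=j$, or if some path of agent-agent edges from $j$ to $i$ has its edges active at nondecreasing times in $[s,t)$.

**Lemma 1.** *Let $s\le t$. Then $\|\Phi(t,s)\|\le1$ and*
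$$2k_1\int_s^t\Phi(s',s)^\top L(s')\Phi(s',s)\,ds'=I-\Phi(t,s)^\top\Phi(t,s).\tag{2}$$
*The $(i,j)$ block of $\Phi(t,s)$ vanishes unless $(j,s)\to(i,t)$. Under Assumption 2, the window lengths are bounded away from zero.*

*Proof.* Differentiating $\Phi^\top\Phi$ gives (2), and hence the norm bound. The matrix $\Phi(t,s)$ is a time-ordered product of exponentials, each block diagonal over the components of the active agent-agent graph. This gives the claim on blocks. The last claim follows from $\sqrt\vartheta\ge\|\Phi_k\|\ge\exp(-k_1\|\delta_q\|^2(t_{k+1}-t_k))$. ∎

### C. Error System

The agents obey $\dot x_i=f_i(x_i,t)+g_i(x_i,t)u_i+\omega_i(t)$, where $f_i$ and $\omega_i$ are unknown. The tracking error is $e\triangleq x^*-x$. The next two assumptions are contained in [3, Assumptions 2–5].

**Assumption 3.** The unknown target trajectory is bounded and continuously differentiable, with $\|\dot x_\tau\|\le v$.

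**Assumption 4.** Each $f_i$ is continuously differentiable and is bounded on $\Omega\times\mathbb R_{\ge0}$ for every compact $\Omega$. Each $g_i$ is known, continuous, and of full row rank. Each $\omega_i$ is continuous and bounded.

Agent $j$ measures $\mathcal F_{\tau\trianglelefteq j\tau}x_\tau(s)$ whenever $\{j,\tau\}$ is active.

**Definition 1.** A deterministic controller is *causal and distributed* if $x_i(t)$ depends on the target only through measurements made by agents $j$ at times $s<t$ with $(j,s)\to(i,t)$. It may depend arbitrarily on the sheaf and on $\sigma$.

We measure errors in units of $\ell\triangleq\|H\|B_\sigma v$, which bounds the distance travelled by $x^*$ in a window. For $j\ge1$, define
$$\Gamma_j=\Gamma_j(\vartheta)\triangleq1+\sum_{l=0}^{j-2}\vartheta^{l/2}+\frac{\vartheta^{(j-1)/2}}{\sqrt{1-\vartheta}}.\tag{3}$$
Summing the geometric series gives the formula in the abstract. The increments
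$$\Gamma_{j+1}-\Gamma_j=\vartheta^{(j-1)/2}\Big(1-\frac{1-\sqrt\vartheta}{\sqrt{1-\vartheta}}\Big)$$
are positive, decreasing, and smaller than $\Gamma_1$. Thus $\Gamma_j$ increases from $\Gamma_1>2$ to $\Gamma_\infty$, and $\Gamma_j/j$ decreases.

## IV. Control Design

The agents share a clock and know the instants $t_k$, the number $N$, the stalk dimensions, and their own labels and restriction maps. An active agent-agent edge carries finitely many real signals without noise or delay. The design does not use $H$, $\vartheta$, $v$, or advance knowledge of which edges will be active.

### A. Observer Update Law

The agents run the observer of [3], whose ensemble form is
$$\dot{\hat x}=-k_1\delta_q^\top\Psi_{\sigma(t)}(\delta_q\hat x+\delta_\tau x_\tau).\tag{4}$$
Row $i$ uses only $\hat x_i$, the measurement of agent $i$, and the signals $\mathcal F_{j\trianglelefteq ij}\hat x_j$ of its active neighbors. With $\tilde x\triangleq x^*-\hat x$, Assumption 1 gives
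$$\dot{\hat x}=k_1L\tilde x,\qquad\dot{\tilde x}=-k_1L\tilde x+\dot x^*.\tag{5}$$

We estimate $\tilde x$ from the motion of $\hat x$. For an interval $[a,b]$, write $\Phi=\Phi(b,a)$ and define
$$y(a,b)\triangleq2\int_a^b\Phi(s,a)^\top\dot{\hat x}(s)\,ds,\qquad d(a,b)\triangleq\Phi(I-\Phi^\top\Phi)^{-1}y(a,b),\tag{6}$$
the latter when $\|\Phi\|<1$. The corrected estimate of $x^*(t_n)$ based on window $k<n$ is
$$z^{k,n}\triangleq\hat x(t_n)+\Phi(t_n,t_{k+1})\,d(t_k,t_{k+1}).\tag{7}$$

To evaluate (7), the agents run $D$ further copies of (4) with $x_\tau$ replaced by zero. At each $t_k$, these copies are reset to the columns of the identity. During window $k$, agent $i$ therefore holds the block row $X_i(s)$ of $\Phi(s,t_k)$. At $t_{k+1}$, it creates a labelled *record* containing

- its block row of $\Phi_k$;
- the vector $y_{k,i}\triangleq2\int_{t_k}^{t_{k+1}}X_i^\top\dot{\hat x}_i\,ds\in\mathbb R^D$;
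- the list of its neighbors in $G_{q,k}$.

Note that $y(t_k,t_{k+1})=\sum_iy_{k,i}$.

Fix an integer $m\ge N$. The records of the last $m$ completed windows are stored and relayed over all active agent-agent edges. For given $i$ and $n$, let
$$R_k\triangleq\{j:(j,t_k)\to(i,t_n)\},\qquad\{i\}=R_n\subseteq R_{n-1}\subseteq\cdots.$$
For $n-m\le k<n$, the records of window $k$ that agent $i$ holds at $t_n$ are exactly those created by the agents in $R_{k+1}$. Call window $k$ *closed* for $(i,n)$ if no edge of $G_{q,k}$ leaves $R_{k+1}$. The agent can test this from the neighbor lists.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and fix $i$ and $n$.*

*(a) At most $N-1$ windows $k<n$ are not closed.*

*(b) If a window $k\in\{n-m,\dots,n-1\}$ is closed, agent $i$ can compute $z_i^{k,n}$ at time $t_n$.*

*(c) If the agents are jointly connected and $n\ge N-1$, then $R_{n-N+1}=V_q$.*

*Proof.* If window $k$ is not closed, an edge active in it joins $R_{k+1}$ to an agent outside $R_{k+1}$. That agent belongs to $R_k$, so $|R_k|>|R_{k+1}|$. This proves (a). Under joint connectivity, the same growth occurs whenever $R_{k+1}\ne V_q$, which proves (c).

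Suppose window $k$ is closed. Throughout it, $\Phi(s,t_k)$ is block diagonal with respect to $R_{k+1}$ and its complement. Hence $y_{k,j}$ vanishes on $R_{k+1}$ for $j\notin R_{k+1}$, and the records held by agent $i$ determine $d(t_k,t_{k+1})$ on $R_{k+1}$. For $k<l<n$, the agent holds the block rows of $\Phi_l$ indexed by $R_{l+1}$. By Lemma 1, these rows are supported on $R_l$. By induction on $l$, the agent can compute $\Phi_l\cdots\Phi_{k+1}d(t_k,t_{k+1})$ on $R_{l+1}$. Since $R_n=\{i\}$, this proves (b). ∎

For $n\ge m$, agent $i$ defines $z_i^n$ as the average of $z_i^{k,n}$ over the $m-N+1$ oldest closed windows in $\{n-m,\dots,n-1\}$. Lemma 2 shows that this is possible. For $n<m$, set $z_i^n=0$.

**Remark 1.** Each agent stores $O(mD^2)$ numbers. Relaying can itself be done by diffusion, using the ratio idea of [16]. To spread a record $\varrho$ of agent $j$, run ordinary consensus on the active agent-agent graph from time $t_{k+1}$, starting with $(1,\varrho)$ at $j$ and zero elsewhere. At time $t$, agent $i$ holds a multiple of $(1,\varrho)$, which is nonzero exactly when $(j,t_{k+1})\to(i,t)$. Moreover, a nonzero restriction map conveys a scalar $a$ through the images of $p$ and $ap$, for any $p$ outside its kernel. When the agent-agent restriction maps are nonzero, finitely many parallel copies of the links in [3] therefore suffice.

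### B. Control Law

Fix $\varepsilon\in(0,1]$. The reference $r_i$ moves linearly from $z_i^{n-1}$ to $z_i^n$ during $[t_n,\,t_n+\varepsilon(t_{n+1}-t_n)]$ and stays at $z_i^n$ until $t_{n+1}$. For arbitrary $k_2,\lambda>0$, put
$$\hat e_i\triangleq r_i-x_i,\qquad\psi_i(t)\triangleq(1+\|\hat e_i(0)\|)\exp(-\lambda t),\qquad w_i\triangleq\hat e_i/\psi_i.$$
With $g_i^\dagger$ the pseudoinverse of $g_i$, the control input is
$$u_i=g_i^\dagger(x_i,t)\Big(\dot r_i+\frac{k_2w_i}{1-\|w_i\|^2}\Big).\tag{8}$$
This controller is causal and distributed.

## V. Stability Analysis

Assumptions 1–4 are in force throughout this section. The next lemma is the source of the square-root dependence on $1-\vartheta$.

**Lemma 3.** *If $\|\Phi(b,a)\|^2\le\vartheta$, then, whatever the value of $\tilde x(a)$,*
$$\|\tilde x(b)-d(a,b)\|\le\frac1{\sqrt{1-\vartheta}}\int_a^b\|\dot x^*(s)\|\,ds.$$

*Proof.* Write $P=\Phi(s,a)$ and $Q=\Phi(b,s)$, so that $\Phi\triangleq\Phi(b,a)=QP$. By (5),
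$$\tilde x(t)=\Phi(t,a)\tilde x(a)+\int_a^t\Phi(t,s)\dot x^*(s)\,ds.\tag{9}$$
Substitute $\dot{\hat x}=k_1L\tilde x$ and (9) into (6). Exchanging the integrals and applying (2) gives
$$y(a,b)=(I-\Phi^\top\Phi)\tilde x(a)+\int_a^bP^\top(I-Q^\top Q)\dot x^*(s)\,ds.$$
Let $W\triangleq I-\Phi\Phi^\top\succeq(1-\vartheta)I$, and note that $\Phi(I-\Phi^\top\Phi)^{-1}=W^{-1}\Phi$. The terms in $\tilde x(a)$ cancel, leaving $\tilde x(b)-d(a,b)=\int_a^bK(s)\dot x^*(s)\,ds$, where
$$\begin{aligned}K&=Q-W^{-1}\Phi P^\top(I-Q^\top Q)\\&=W^{-1}\big[(I-QPP^\top Q^\top)Q-QPP^\top(I-Q^\top Q)\big]\\&=W^{-1}Q(I-PP^\top).\end{aligned}$$
Since $P$ and $Q$ are contractions,
$$Q(I-PP^\top)^2Q^\top\preceq Q(I-PP^\top)Q^\top=QQ^\top-\Phi\Phi^\top\preceq W.$$
Therefore $KK^\top\preceq W^{-1}\preceq(1-\vartheta)^{-1}I$. ∎

**Lemma 4.** *For $0\le k<n$ and $t\in[t_n,\,t_n+(1+\varepsilon)B_\sigma]$,*
$$\|x^*(t)-z^{k,n}\|\le(\Gamma_{n-k}+\varepsilon)\ell.$$

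*Proof.* Lemma 3 gives $\|x^*(t_{k+1})-z^{k,k+1}\|\le\ell/\sqrt{1-\vartheta}$. For $l>k$, (7) and (9) give
$$x^*(t_{l+1})-z^{k,l+1}=\Phi_l\big(x^*(t_l)-z^{k,l}\big)+\int_{t_l}^{t_{l+1}}\Phi(t_{l+1},s)\dot x^*(s)\,ds.$$
Each further window thus multiplies the bound by $\sqrt\vartheta$ and adds $\ell$. By (3), the bound at $t_n$ is $(\Gamma_{n-k}-1)\ell$. Between $t_n$ and $t$, the vector $x^*$ moves by at most $(1+\varepsilon)\ell$. ∎

**Lemma 5.** *Suppose that $r_i$ is bounded and Lipschitz. From every initial state, agent $i$ has a unique solution under (8) on $[0,\infty)$. It satisfies $\|\hat e_i\|<\psi_i$, and $x_i$ and $g_iu_i$ are bounded.*

*Proof.* Since $g_ig_i^\dagger=I$,
$$\psi_i\dot w_i=-\frac{k_2w_i}{1-\|w_i\|^2}-f_i(r_i-\psi_iw_i,t)-\omega_i+\lambda\psi_iw_i.$$
This equation has a unique maximal solution in the open unit ball. On that ball, $r_i-\psi_iw_i$ lies in a fixed compact set, so the sum of the last three terms has norm at most some constant $c_i$. Hence
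$$\frac{\psi_i}2\frac d{dt}\|w_i\|^2\le c_i-\frac{k_2\|w_i\|^2}{1-\|w_i\|^2}.$$
It follows that $\|w_i\|^2\le\max\{\|w_i(0)\|^2,\ c_i/(c_i+k_2)\}<1$. The solution is therefore global, and the stated bounds follow. ∎

The main result combines these estimates. Let $\psi\triangleq(\sum_i\psi_i^2)^{1/2}$, which decays exponentially at the chosen rate $\lambda$.

**Theorem 1.** *Let Assumptions 1–4 hold, and let the agents use the controller of Section IV. From every initial condition, the closed loop has a unique global solution with $x$ and all $g_iu_i$ bounded. The following hold for all $t\ge t_{m+1}$.*

*(a) If $m=N$ and the agents are jointly connected, then*
$$\|e(t)\|\le(\Gamma_N+\varepsilon)\,\|H\|B_\sigma v+\psi(t).$$

*(b) If $m=N$, then $\|e_i(t)\|\le(\Gamma_N+\varepsilon)\ell+\psi_i(t)$ for every $i$, with or without joint connectivity.*

*(c) For every $m\ge N$, with or without joint connectivity, $\|e(t)\|\le C_m\ell+\psi(t)$, where*
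$$C_m^2\triangleq\frac1{m-N+1}\sum_{j=1}^m(\Gamma_j+\varepsilon)^2.$$
*Moreover, $C_{2N-1}\le2\Gamma_N$ when $\varepsilon\le1/10$, and $C_m\to\Gamma_\infty+\varepsilon$ as $m\to\infty$.*

*Proof.* The vectors $z^n$ are bounded by Lemma 4 and Assumption 3. The window lengths are bounded below, so $r$ is bounded and Lipschitz. Lemma 5 applies, and since $e=(x^*-r)+\hat e$, it remains to bound $x^*-r$.

For $t\ge t_{m+1}$, the vector $r(t)$ is a convex combination of vectors $z^n$ with $n\ge m$ and $t\in[t_n,t_n+(1+\varepsilon)B_\sigma]$. It suffices to bound $x^*(t)-z^n$ for such $n$.

Let $m=N$. Then $z_i^n=z_i^{k,n}$ for some $k\ge n-N$, so Lemma 4 and the monotonicity of $\Gamma_j$ give (b). Under joint connectivity, Lemma 2(c) shows that window $n-N$ is closed for every agent. Thus $z^n=z^{n-N,n}$, and Lemma 4 gives (a).

For general $m$, apply convexity to the average defining $z_i^n$, and then include the windows that agent $i$ did not use:
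$$\|x_i^*(t)-z_i^n\|^2\le\frac1{m-N+1}\sum_{k=n-m}^{n-1}\|x_i^*(t)-z_i^{k,n}\|^2.$$
Summing over $i$ and applying Lemma 4 gives the bound in (c). Since $\Gamma_j+\varepsilon\le\max\{1,j/N\}(\Gamma_N+\varepsilon)$,
$$C_{2N-1}^2\le\Big(1+\frac1{N^3}\sum_{j=N+1}^{2N-1}j^2\Big)(\Gamma_N+\varepsilon)^2\le\frac{10}3(\Gamma_N+\varepsilon)^2.$$
This is at most $4\Gamma_N^2$ when $\varepsilon\le1/10$, because $\Gamma_N>2$. The limit of $C_m$ follows from $\Gamma_j\to\Gamma_\infty$. ∎

The inputs $u_i$ are also bounded if each $g_i^\dagger$ is bounded on compact sets, uniformly in time. Because the residual in (1) is positive, part (c) with small $\varepsilon$ and large $m$ improves on (1) for every system that (1) covers.

Knowledge of the windows can be dropped at a modest cost.

**Corollary 1.** *Let Assumptions 1–4 hold, and let the agents have the links and information of Section IV, except that they know $B_\sigma$ in place of the $t_k$. A causal distributed controller achieves $\limsup_{t\to\infty}\|e\|\le4\Gamma_N\ell$ globally. If the agents are jointly connected, then for each integer $M\ge1$ there is one that achieves*
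$$\limsup_{t\to\infty}\|e(t)\|\le\big((1+1/M)\Gamma_N+\vartheta^{(N-1)/2}\big)\ell.$$

*Proof.* Write $B=B_\sigma$. An interval of length at least $(j+1)B$ contains $j$ consecutive windows, so its transition matrix has norm at most $\vartheta^{j/2}$. In particular, the instants $2kB$ satisfy Assumption 2 with $2B$ in place of $B$. Theorem 1(c) gives the first claim.

For the second, let $h=B/M$. Perform the resets and create the records at multiples of $h$, and keep each record for a time $(N+2)B+h$. Consider a grid time $t\ge(N+2)B+h$. By Lemma 2(c), every agent holds all retained records created by time $t-NB$. Since
$$y(a,b)=y(a,s)+\Phi(s,a)^\top y(s,b),$$
every agent can compute $\Phi$ and $y$ on each grid interval $[b-B-h,\,b]$ with $b\in[t-(N+1)B,\ t-NB]$. One of these intervals contains a window. All agents choose the interval $[a,b]$ in this family with the smallest $\|\Phi(b,a)\|$, breaking ties by the largest $b$. Then $\|\Phi(b,a)\|^2\le\vartheta$.

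By the induction in Lemma 2(b), each agent can compute its block of $\hat x(t)+\Phi(t,b)d(a,b)$. By Lemma 3 and (9), this vector differs from $x^*(t)$ by at most
$$\Big(\frac{\vartheta^{(N-1)/2}}{\sqrt{1-\vartheta}}\Big(1+\frac1M\Big)+1+\sum_{j=0}^{N-1}\vartheta^{j/2}\Big)\ell.$$
Moving the reference linearly to each new estimate over one grid step adds at most $2\ell/M$. The claim follows from Lemma 5 and the inequality $2+\vartheta^{(N-1)/2}/\sqrt{1-\vartheta}\le\Gamma_N$. ∎

## VI. Optimality Results

We now construct a system on which every term of (3) is needed.

**Theorem 2.** *Let $N\ge2$, $\vartheta\in(0,1)$, $B_\sigma,v,k_1>0$, and $\gamma<\Gamma_N(\vartheta)$. There are a sheaf with $N$ agents and $n_\tau=N$, and a periodic switching signal, with the following properties.*

*(a) Assumptions 1 and 2 hold, and $H\ne0$. The signal has a dwell time and is jointly extensible, and the agents are jointly connected.*

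*(b) For every causal distributed controller, some smooth target satisfying Assumption 3 gives*
$$\limsup_{t\to\infty}\|e(t)\|\ge\limsup_{t\to\infty}\|e_N(t)\|\ge\gamma\|H\|B_\sigma v.$$

*Proof.* Write $B=B_\sigma$. By continuity of $\Gamma_N$, choose $c\in(0,\sqrt\vartheta)$, $\mu>0$, and $\eta\in(0,B/5)$ such that
$$c^2+\mu^2<\vartheta,\qquad\Gamma_N(c^2)(1-5\eta/B)\ge\gamma\sqrt{1+\mu^2}.\tag{10}$$
Let $\bar c\triangleq\sqrt{1-c^2}$, and let $\iota_1,\dots,\iota_N$ be the standard basis of $\mathbb R^N$. Define unit vectors by
$$b_N\triangleq\iota_N,\qquad b_j\triangleq\bar c\,\iota_j+c\,b_{j+1}\quad(j<N).$$
The entries $\alpha_1,\dots,\alpha_N$ of $b_1$ are positive, and $b_j$ is proportional to $(0,\dots,0,\alpha_j,\dots,\alpha_N)$.

*The sheaf.* The target state is $(\chi_1,\dots,\chi_N)$. Agent $1$ has state $\xi_1\in\mathbb R$, and agent $j\ge2$ has state $(\xi_j,\zeta_j)\in\mathbb R^2$. All edge spaces are $\mathbb R$. The components of the coboundary are $\kappa$ times the following, where $2\le j\le N$ and $\kappa>0$ is chosen below:
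$$\begin{aligned}\{1,\tau\}&:\quad\xi_1-\chi_1,\\\{j-1,j\}&:\quad\zeta_j-\mu\xi_{j-1},\\\{j,\tau\}&:\quad\Big(\frac{\xi_j}{\alpha_j}-\frac{\zeta_j}{\mu\alpha_{j-1}}\Big)-\Big(\frac{\chi_j}{\alpha_j}-\frac{\chi_{j-1}}{\alpha_{j-1}}\Big).\end{aligned}$$
They all vanish exactly when $\xi_j=\chi_j$ for all $j$ and $\zeta_j=\mu\chi_{j-1}$ for $j\ge2$. Hence Assumption 1 holds and $\|H\|=\sqrt{1+\mu^2}$.

*The modes.* For $1\le j<N$, mode $\mathsf D_j$ activates the edges with both ends in $\{\tau,1,\dots,j\}$, and mode $\mathsf A_j$ activates all other edges. Thus $\mathsf A_j$ involves only agents $j,\dots,N$. Its measurements vanish whenever the projection of $x_\tau$ onto coordinates $j,\dots,N$ is a multiple of $b_j$. Mode $\mathsf O$ activates no edge.

Each window consists, in some order and for some $j$, of $\mathsf A_j$ and $\mathsf D_j$ for a time $\eta$ each and $\mathsf O$ for a time $B-3\eta$. Every window is shorter than $B$ and uses every edge. This gives the dwell time, joint extensibility, and joint connectivity.

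Let $\Pi_{\mathsf A}$ and $\Pi_{\mathsf D}$ be the orthogonal projections onto $\ker L$ in modes $\mathsf A_j$ and $\mathsf D_j$. The projection $\Pi_{\mathsf D}$ sets the blocks of agents $1,\dots,j$ to zero. The range of $\Pi_{\mathsf A}$ is the orthogonal sum of the line through $Hb_j$ and the coordinate space of $\xi_1,\dots,\xi_{j-1},\zeta_2,\dots,\zeta_j$. Since $\Pi_{\mathsf D}$ annihilates the second summand,
$$\|\Pi_{\mathsf A}\Pi_{\mathsf D}\|^2=\|\Pi_{\mathsf D}\Pi_{\mathsf A}\|^2=\frac{\|\Pi_{\mathsf D}Hb_j\|^2}{\|Hb_j\|^2}\le c^2+\mu^2<\vartheta.$$
As $\kappa\to\infty$, each of the finitely many possible matrices $\Phi_k$ tends to one of these products. Assumption 2 therefore holds for large $\kappa$, which proves (a).

*One period.* Let $\rho\triangleq(B-5\eta)v$. The target starts at the origin and moves only during $\mathsf O$. In one such interval, it can traverse any segment of length at most $\rho+\eta v$ smoothly, from rest to rest, at speed at most $v$. A period has four stages.

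1. The windows alternate between the orders $(\mathsf A_1,\mathsf O,\mathsf D_1)$ and $(\mathsf D_1,\mathsf O,\mathsf A_1)$. Choose $\Delta\in(0,\eta v]$ such that $\rho/\bar c$ is an integer multiple of $\Delta$. In each pair of windows, the target moves from $ab_1$ to $acb_2$ and then to $(a+\Delta)b_1$, for $a=0,\Delta,\dots,\rho/\bar c-\Delta$. These segments have lengths $a\bar c\le\rho$ and at most $a\bar c+\Delta\le\rho+\eta v$. The target is a multiple of $b_1$ during $\mathsf A_1$ and has $\chi_1=0$ during $\mathsf D_1$, so all measurements vanish. The stage ends at $(\rho/\bar c)b_1$.

2. For $j=1,\dots,N-1$, there is one window $(\mathsf A_j,\mathsf D_j,\mathsf O)$, in which the target moves by $\rho b_{j+1}$. Put $a_0=1/\bar c$ and $a_j=ca_{j-1}+1$. By induction, the projection of the target onto coordinates $j,\dots,N$ is $a_{j-1}\rho b_j$ at the start of the $j$th of these windows. All measurements in $\mathsf A_j$ therefore vanish. The stage ends with $\chi_N=a_{N-1}\rho$.

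3. There is one window $(\mathsf O,\mathsf A_1,\mathsf D_1)$, in which the target moves by $\rho b_N$. Let $t^\circ$ be the end of its $\mathsf O$ interval. By (3),
$$\chi_N(t^\circ)=(a_{N-1}+1)\rho=\Gamma_N(c^2)\rho.$$

4. The target returns to the origin in finitely many further windows $(\mathsf O,\mathsf A_1,\mathsf D_1)$.

No nonzero measurement of this period reaches agent $N$ by time $t^\circ$. To see this, suppose that at the start of the $j$th window of stage 2, such measurements have reached only agents with labels below $j$. This is true for $j=1$. Mode $\mathsf A_j$ involves none of those agents and produces only zero measurements, while $\mathsf D_j$ involves only agents $1,\dots,j$. So the same statement holds with $j+1$ at the end of the window. No edge is active between the end of stage 2 and $t^\circ$.

*The target.* Repeat the schedule periodically, and in period $p$ multiply the above trajectory by a sign $\varsigma_p\in\{-1,1\}$. Every choice of signs gives a smooth target that satisfies Assumption 3 and has bounded derivatives. Let $t_p^\circ$ be the instant $t^\circ$ of period $p$.

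By Definition 1, the coordinate $\xi_N(t_p^\circ)$ depends only on $\varsigma_1,\dots,\varsigma_{p-1}$. Choose the signs recursively so that $\varsigma_p\xi_N(t_p^\circ)\le0$. Then, for every $p$,
$$\|e_N(t_p^\circ)\|\ge\big|\varsigma_p\Gamma_N(c^2)\rho-\xi_N(t_p^\circ)\big|\ge\Gamma_N(c^2)\rho.$$
By (10), this proves (b). ∎

Thus $\Gamma_N$ is the infimum of the achievable constants in parts (a) and (b) of Theorem 1. The two-agent case of the same sheaf shows that retuning the gain in (4) cannot replace the correction.

**Proposition 1.** *Let $\vartheta\in(0.95,1)$. There is a jointly connected two-agent system that satisfies Assumptions 1 and 3, and Assumption 2 for all large $k_1$, on which the observer (4) has*
$$\limsup_{t\to\infty}\|\tilde x(t)\|\ge\frac{\ell}{20(1-\vartheta)}\qquad\text{for every }k_1>0.$$

*Proof.* Take the sheaf above with $N=2$ and $c^2+\mu^2<\vartheta$, and repeat the window $(\mathsf A_1,\mathsf D_1,\mathsf O)$. The unit vector $U\triangleq Hb_2$ lies in $\ker L$ in modes $\mathsf D_1$ and $\mathsf O$. In mode $\mathsf A_1$, its squared distance from $\ker L$ is at most
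$$\|H(b_2-cb_1)\|^2\le\nu\triangleq(1+\mu^2)\bar c^2.$$
The transition matrix $E$ over any part of one mode is symmetric, satisfies $0\preceq E\preceq I$, and fixes $\ker L$. For every $z$, therefore,
$$\begin{aligned}\|Ez-U\|^2-\|z-U\|^2&\le-z^\top(I-E)z+2U^\top(I-E)z\\&\le U^\top(I-E)U\le\operatorname{dist}(U,\ker L)^2.\end{aligned}$$
Hence $\|\Phi(t,s)U-U\|\le1/2$ whenever $[s,t]$ lies within $J\triangleq\lfloor1/(4\nu)\rfloor$ consecutive windows.

Choose a smooth periodic target of speed at most $v$ that has velocity $vb_2$ for $J$ consecutive windows in each period. Over those windows, the integral in (9) has norm at least $J(B_\sigma-\eta)v/2$. So $\|\tilde x\|\ge J(B_\sigma-\eta)v/4$ at one of the two endpoints. Now use $J\ge1/(4\nu)-1$ and let $c\to\sqrt\vartheta$ and $\mu,\eta\to0$. The resulting lower bound on $\|\tilde x\|/\ell$ tends to $1/(16(1-\vartheta))-1/4$, which exceeds $1/(20(1-\vartheta))$ for $\vartheta>0.95$. ∎

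On this system, Theorem 1 attains any constant above $\Gamma_2=2+\sqrt{\vartheta/(1-\vartheta)}$. Table I compares the constants for five agents, the network size simulated in [3].

**Table I.** The constant in (1) and the sharp constant for $N=5$.

| $\vartheta$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| $\Gamma_\infty$ | 4.41 | 20.5 | 200.5 | 2000.5 |
| $\Gamma_5$ | 3.91 | 7.26 | 14.8 | 36.6 |

## VII. Conclusion

For $N$ jointly connected agents that know the switching windows and can relay finitely many real numbers, the optimal worst-case constant in the tracking bound of [3] is $\Gamma_N(\vartheta)$. It is strictly smaller than the constant in (1), and for fixed $N$ it is asymptotic to $(1-\vartheta)^{-1/2}$ as $\vartheta\to1$. A controller approaches it globally, without a dwell time or a regulation residual. Without joint connectivity, $\Gamma_N$ remains optimal for the error of a single agent, and the optimal network constant lies between $\Gamma_N$ and $\min\{2\Gamma_N,\Gamma_\infty\}$. We have not determined its exact value in that case, nor the optimal constant when the target dimension is smaller than $N$.
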